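# A short proof of the convergence of a Halpern type proximal point algorithm on CAT(1) spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of Sudo's convergence theorem for the Halpern type proximal point algorithm on an admissible complete CAT(1) space. The objective function is proper, lower semicontinuous and convex, it has a minimiser, and the resolvent parameters are bounded away from zero. The proof reduces the theorem to a linear recursion and uses neither Δ-convergence nor subsequences. It requires only that the coefficients $\alpha_n\in\,]0,1[$ satisfy $\alpha_n\to0$ and $\sum\alpha_n=\infty$, and it applies to both the 1-convex combination and the canonical convex combination.

*2020 Mathematics subject classification.* 52A41, 90C25.
*Key words and phrases.* CAT(1) space, Halpern type iteration, resolvent, convex minimisation.

## 1 Introduction

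A Halpern type proximal point algorithm alternates a resolvent step for a convex function with a small step towards a fixed anchor point. Its intended limit is the minimiser nearest to the anchor. On admissible complete CAT(1) spaces, Kimura and Kohsaka [4] proved convergence for the canonical convex combination, assuming that a minimiser exists, that the resolvent parameters are bounded away from zero, and that the coefficients satisfy $\alpha_n\to0$ and $\sum\alpha_n^2=\infty$. Using the 1-convex combination of Kimura and Sasaki [5], Sudo obtained the following theorem. The notation is explained in Section 2.

**Theorem 1.1** (Sudo [10, Theorem 3.2])**.** *Suppose that $X$ is an admissible complete* CAT(1) *space and that $f\colon X\to\,]-\infty,\infty]$ is proper, lower semicontinuous and convex, with $\operatorname{Min}f\neq\emptyset$. Let $\inf_n\lambda_n>0$, and let $\varepsilon_n\in\,]0,1[$ satisfy $\varepsilon_n\to0$ and $\sum_n\varepsilon_n=\infty$. Given $u,x_1\in X$, put*

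$$
\begin{gathered}
y_n=R_{\lambda_nf}x_n,\qquad c_n=\cos d(u,y_n),\\
\alpha_n\in\left[\sqrt{\varepsilon_n+\frac{c_n^2}{4}}-\frac{c_n}{2},\ \sqrt{\varepsilon_n}\right],\qquad
x_{n+1}=\alpha_nu\overset{1}{\oplus}(1-\alpha_n)y_n
\end{gathered}
$$

*for $n\in\mathbb N$. Then $x_n\to P_{\operatorname{Min}f}u$.*

The proof in [10] first bounds the iterates and derives a variational inequality for the resolvent. It then applies the subsequence lemma of Saejung and Yotkaew [8]. To verify the hypothesis of that lemma, it extracts a Δ-convergent subsequence and invokes the Δ-lower semicontinuity of $f$ and of the metric. The paper [4] relies on the same tools. In CAT(0) spaces, Sipoş [9] replaces Δ-convergence by the convergence of an implicit approximating curve, but retains Maingé's subsequence argument [6].

The proof below needs none of these tools. It rests on one observation. A long resolvent step gains enough to compensate for the next anchor step, whereas a short one ends at a point that is not much closer to $u$ than $P_{\operatorname{Min}f}u$ is. Both cases give *the same* linear inequality, which therefore holds at every large index and can be iterated.

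We use only the comparison inequality defining a CAT(1) space and the fact that the objects in Theorem 1.1 are well defined. The argument also covers the canonical convex combination under the conditions $\alpha_n\to0$ and $\sum\alpha_n=\infty$, and so answers the question at the end of [10].

## 2 Preliminaries

Throughout, $X$ is a complete CAT(1) space which is *admissible*, meaning that all distances are less than $\pi/2$. We abbreviate

$$\langle x,y\rangle=\cos d(x,y)\in\,]0,1].$$

Any two points $y,z$ are joined by a unique geodesic segment $[y,z]$. If $w\in[y,z]$, $l=d(y,z)$ and $h=d(y,w)$, then

$$\langle w,x\rangle\sin l\ \ge\ \langle z,x\rangle\sin h+\langle y,x\rangle\sin(l-h)\qquad(x\in X).\tag{2.1}$$

This is the CAT(1) comparison inequality, in the form taken as the definition in [10]; see also [4, Lemma 2.3].

Let $t\in\,]0,1[$. The *canonical convex combination* $tz\oplus(1-t)y$ is the point of $[y,z]$ at distance $t\,d(y,z)$ from $y$. The *1-convex combination* $tz\overset{1}{\oplus}(1-t)y$ is the unique maximiser of $t\langle z,\cdot\rangle+(1-t)\langle y,\cdot\rangle$ on $X$; see [5].

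Fix a proper lower semicontinuous function $f\colon X\to\,]-\infty,\infty]$ which is convex, that is, $f(tz\oplus(1-t)y)\le tf(z)+(1-t)f(y)$ for all $y,z\in X$ and $t\in\,]0,1[$. We assume that its set of minimisers $\operatorname{Min}f$ is nonempty. This set is closed and convex, so it contains a unique point $P_{\operatorname{Min}f}u$ nearest to a given $u\in X$; see [1]. Put

$$g(r)=\tan r\sin r\qquad(0\le r<\pi/2).$$

The function $g$ is nonnegative and strictly increasing, and $g(r)/r\to0$ as $r\searrow0$. For $\lambda>0$ and $x\in X$, the *resolvent* $R_{\lambda f}x$ is the unique minimiser of $\lambda f+g(d(\cdot,x))$; see [3, Theorem 4.2]. Since $f$ is proper, $f(R_{\lambda f}x)$ is finite.

The first lemma is a weak form of (2.1) that serves for both combinations. A sharper inequality for the 1-convex combination is due to Kimura and Sasaki [5].

**Lemma 2.1.** *Let $y,z\in X$ and $t\in\,]0,1[$, and let $w$ be either $tz\oplus(1-t)y$ or $tz\overset{1}{\oplus}(1-t)y$. Then there is $\tau\in[t,2t]$ such that*

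$$\langle w,x\rangle\ \ge\ \tau\langle z,x\rangle+\bigl(1-\tau\langle y,z\rangle-\tau^2\bigr)\langle y,x\rangle\qquad(x\in X).\tag{2.2}$$

*Proof.* If $y=z$, then $w=y$ and $\tau=t$ works. Suppose that $l=d(y,z)>0$, and put $h=d(y,w)$ and $\tau=\sin h/\sin l$.

For the canonical combination, $w\in[y,z]$ and $h=tl$. Hence $t\sin l\le\sin h\le tl\le2t\sin l$, so $\tau\in[t,2t]$.

For the 1-convex combination, the point of $[y,z]$ at distance $\min\{h,l\}$ from $y$ is no farther than $w$ from either $y$ or $z$. By uniqueness of the maximiser, it equals $w$. Thus $w\in[y,z]$, and $h$ maximises $s\mapsto t\cos(l-s)+(1-t)\cos s$ on $[0,l]$. The derivative of this function is positive at $0$ and negative at $l$, so it vanishes at $h$. This gives

$$\sin h=t\bigl(\sin h+\sin(l-h)\bigr).$$

The sum in parentheses lies between $\sin l$ and $2\sin l$, so again $\tau\in[t,2t]$.

In both cases, (2.2) follows on dividing (2.1) by $\sin l$, because

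$$\frac{\sin(l-h)}{\sin l}=\cos h-\tau\cos l,\qquad \cos h\ge1-\sin^2h\ge1-\tau^2.\qquad\square$$

Part (i) of the next lemma is known from the work of Kimura and Kohsaka; see [4, Lemma 2.7]. We prove it by the usual comparison with points on the segment towards a minimiser, as is done for Hadamard spaces in [2, Lemma 3.9]. The same comparison gives (ii).

**Lemma 2.2.** *Let $p\in\operatorname{Min}f$, $\lambda>0$, $x\in X$ and $y=R_{\lambda f}x$. Then:*

(i) $\langle x,p\rangle\le\langle x,y\rangle\langle y,p\rangle$;

(ii) *if $0<\delta<1/2$ and $d(x,y)\le\delta$, then $f(y)\le f(p)+g(3\delta)/(\lambda\delta)$.*

*Proof.* For $t\in\,]0,1[$, let $w_t=tp\oplus(1-t)y$. The minimality of $y$ and the convexity of $f$ give

$$0\le\lambda t\bigl(f(y)-f(p)\bigr)\le g(d(w_t,x))-g(d(y,x)).\tag{2.3}$$

In particular, $\langle w_t,x\rangle\le\langle y,x\rangle$. Inserting this in (2.2) with $z=p$ and dividing by $\tau\in[t,2t]$, we get

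$$\langle p,x\rangle\le\bigl(\langle y,p\rangle+\tau\bigr)\langle y,x\rangle.$$

Letting $t\searrow0$ proves (i). For (ii), take $t=\delta$ in (2.3) and note that $d(w_\delta,x)\le\delta\,d(y,p)+d(y,x)\le3\delta<\pi/2$. $\square$

## 3 Convergence of the Halpern type algorithm

Fix an anchor point $u\in X$, and put

$$p=P_{\operatorname{Min}f}u,\qquad a=\langle u,p\rangle>0.$$

The following lemma takes the place of Δ-compactness. Its proof is the classical midpoint argument for nearest points, applied to shrinking sublevel sets. Eliminating weak compactness from Halpern type proofs is a familiar idea in proof mining; see, for example, [7].

**Lemma 3.1.** *For every $\varepsilon>0$ there is $\eta>0$ such that $\langle u,z\rangle\le a+\varepsilon$ whenever $z\in X$ and $f(z)\le f(p)+\eta$.*

*Proof.* The sets $C_k=\{z\in X\mid f(z)\le f(p)+1/k\}$ are convex, decrease with $k$ and contain $p$. Hence the numbers $a_k=\sup_{z\in C_k}\langle u,z\rangle$ decrease to a limit $a_\infty\ge a>0$. It suffices to show that $a_\infty\le a$.

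Choose $z_k\in C_k$ with $\langle u,z_k\rangle\to a_\infty$. For $j\ge k$, the midpoint of $[z_j,z_k]$ lies in $C_k$. So (2.1) gives

$$2a_k\cos\frac{d(z_j,z_k)}{2}\ \ge\ \langle u,z_j\rangle+\langle u,z_k\rangle,$$

which also holds trivially when $z_j=z_k$. Both $2a_k$ and the right-hand side tend to $2a_\infty>0$ as $j,k\to\infty$. Thus $\{z_k\}$ is a Cauchy sequence. Its limit $z$ belongs to $\operatorname{Min}f$ by lower semicontinuity, and therefore $a_\infty=\langle u,z\rangle\le a$. $\square$

**Theorem 3.2.** *Suppose that $X$ is an admissible complete* CAT(1) *space and that $f\colon X\to\,]-\infty,\infty]$ is proper, lower semicontinuous and convex, with $\operatorname{Min}f\neq\emptyset$. Let $\inf_n\lambda_n>0$, and let $\alpha_n\in\,]0,1[$ satisfy $\alpha_n\to0$ and $\sum_n\alpha_n=\infty$. Given $u,x_1\in X$, put $y_n=R_{\lambda_nf}x_n$ and*

$$x_{n+1}=\alpha_nu\overset{1}{\oplus}(1-\alpha_n)y_n\qquad\text{or}\qquad x_{n+1}=\alpha_nu\oplus(1-\alpha_n)y_n$$

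*for $n\in\mathbb N$. Then $x_n\to P_{\operatorname{Min}f}u$.*

*Proof.* By Lemma 2.1, there are $\tau_n\in[\alpha_n,2\alpha_n]$ such that

$$\langle x_{n+1},p\rangle\ \ge\ \tau_na+\bigl(1-\tau_n\langle u,y_n\rangle-\tau_n^2\bigr)\langle y_n,p\rangle.\tag{3.1}$$

Fix $\varepsilon\in\,]0,1/2[$, put $b=a+2\varepsilon<2$, and take $\eta$ from Lemma 3.1. Choose $\delta\in\,]0,1/2[$ so small that $g(3\delta)/\delta\le\eta\inf_k\lambda_k$. Then choose $N$ such that $\tau_n\le\varepsilon$ and $1-2\tau_n\ge\cos\delta$ for all $n\ge N$. For these $n$ we have $0<1-b\tau_n<1$, and we claim that

$$1-\tau_n\langle u,y_n\rangle-\tau_n^2\ \ge\ (1-b\tau_n)\langle x_n,y_n\rangle.\tag{3.2}$$

- If $d(x_n,y_n)>\delta$, the left-hand side is at least $1-2\tau_n\ge\cos\delta\ge\langle x_n,y_n\rangle$.
- If $d(x_n,y_n)\le\delta$, then $f(y_n)\le f(p)+\eta$ by Lemma 2.2(ii). Hence $\langle u,y_n\rangle\le a+\varepsilon$, and the left-hand side is at least $1-b\tau_n$.

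Both factors on the right of (3.2) lie in $]0,1]$, so the claim holds in either case.

Combining (3.1), (3.2) and Lemma 2.2(i) gives $\langle x_{n+1},p\rangle\ge\tau_na+(1-b\tau_n)\langle x_n,p\rangle$. Equivalently,

$$\frac ab-\langle x_{n+1},p\rangle\ \le\ (1-b\tau_n)\left(\frac ab-\langle x_n,p\rangle\right)\qquad(n\ge N).$$

Since $\sum_n\tau_n=\infty$, we have $\prod_{n\ge N}(1-b\tau_n)=0$. Iterating the last inequality therefore yields

$$\liminf_{n\to\infty}\langle x_n,p\rangle\ \ge\ \frac{a}{a+2\varepsilon}.$$

Letting $\varepsilon\searrow0$, we conclude that $\cos d(x_n,p)\to1$, that is, $x_n\to p$. $\square$

*Proof of Theorem 1.1.* The prescribed interval for $\alpha_n$ is nonempty and contained in $]0,1[$, because

$$0<\sqrt{\varepsilon_n+c_n^2/4}-c_n/2\le\sqrt{\varepsilon_n}<1.$$

The upper bound on $\alpha_n$ gives $\alpha_n\to0$. The lower bound gives $\varepsilon_n\le\alpha_n^2+\alpha_nc_n\le2\alpha_n$, so $\sum_n\alpha_n=\infty$. Hence Theorem 3.2 applies. $\square$

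The proof also shows why no stronger condition on the coefficients is needed. The recursions in [4] and [10] use a weight comparable to $\alpha_n\cos d(u,y_n)+\alpha_n^2$. This weight is only of order $\alpha_n^2$ when $d(u,y_n)$ is very close to $\pi/2$, and the coefficient conditions in those papers ensure that its sum diverges. Inequality (3.2) replaces it by $b\tau_n\ge a\alpha_n$, where $a>0$ does not depend on $n$.
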